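# The cost of estimating risk contributions with MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) contributions are expectations conditional on a null event far in the tail. The Metropolis–Hastings (MH) algorithm has been proposed for estimating them, and we determine how much of the cost of rarity it can remove. For every copula with a positive density, we find the best independence proposal that does not use the margins. At confidence level $p$, its worst-case spectral gap on the tail event is exactly $(1-p)/K(1-p)$, where $K$ is the Kendall function of the survival copula. We turn this proposal into a uniformly ergodic sampler for the exact conditional distribution, allowing profits and losses and both light and heavy tails. For Gaussian and $t$ copulas, we determine the worst-case cost of VaR contributions jointly in the dimension, correlation, degrees of freedom and confidence level, up to polynomial factors and a constant in the exponent. The MH estimator attains this cost, and under the exponential time hypothesis no algorithm does better.

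*Keywords:* Value-at-risk; Risk contributions; Copulas; Kendall function; Markov chain Monte Carlo; Computational complexity

*JEL classification:* C58, C63

## 1. Introduction

The Euler principle allocates the VaR of a total loss $S=X_1+\dots+X_d$ through the *VaR contributions* $\mathbb E[X_j\mid S=\mathrm{VaR}_p(S)]$. The crude Monte Carlo (MC) method needs at least of order $1/(1-p)$ samples to estimate them.

Koike and Minami (2019) proposed running the MH algorithm directly on the conditional distribution. They proved a central limit theorem (CLT) for pure losses with suitably bounded densities, and for the multivariate $t$ distribution. Their experiments suggested that positive dependence makes the problem easier, and they asked for a theory of the influence of the copula that could guide the choice of proposal. For real-valued, non-elliptical losses with negative dependence, they had no proposal to recommend.

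Several other methods are available. Targino *et al.* (2015) use sequential MC, and Koike and Hofert (2020) use Hamiltonian and Gibbs samplers. Arbenz *et al.* (2018) apply importance sampling at the level of the copula. Glasserman *et al.* (2008) treat multifactor Gaussian credit models with mixtures of mean shifts, whose selection is NP-hard (Kang and Lee 2006). Deo and Murthy (2021) obtain asymptotic efficiency for a wide class of fixed models. Wang *et al.* (2026) give non-asymptotic bounds for smooth Gaussian events with one dominating point. To our knowledge, the cost of the problem itself, uniformly over portfolios, has not been determined.

This paper has three main results.

1. For every copula, the efficiency of the best margin-free proposal is given exactly by a Kendall function (Theorem 3.1).
2. Up to polynomial factors, the same efficiency is attainable under exact conditioning on $S$ (Theorems 4.1 and 4.2). Neither positive dependence nor ellipticity is required.
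3. For a $t$ copula with $\nu\in[1,\infty]$ degrees of freedom and correlation matrix $P$, the worst-case cost is $e^{\Theta(\Gamma)}$ up to polynomial factors (Theorem 5.3), where

$$
\Gamma=\min\Big\{L,\ \Delta+\sqrt{\Delta\min(\nu,L)}\Big\},\qquad L=\log\frac1{1-p},\qquad \Delta=\frac{1-\rho}{\rho}\log d. \tag{1}
$$

Here $\rho$ is the minimum of $\mu^{\mathsf T}P\mu$ over probability vectors $\mu$, which is at least the smallest pairwise correlation. The Gaussian copula is the case $\nu=\infty$. Three regimes stand out.

| Copula | Cost, up to polynomial factors |
|---|---|
| $t$, with $\nu<\infty$ and $\rho$ fixed | $1$ |
| Gaussian, with $\rho$ fixed | $\exp\Theta\big(\sqrt{L\log d}\big)$ |
| Gaussian or $t$, with $\rho$ unrestricted | $(1-p)^{-1+o(1)}$ |

The lower bounds apply to all algorithms, including those that know the margins. They assume the exponential time hypothesis, and its strong form for the exact exponent in the last row.

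Section 2 sets up the problem. Section 3 finds the optimal proposal, and Section 4 constructs the estimator. Section 5 treats Gaussian and $t$ copulas, and Section 6 concludes. The longer proofs are in Appendices A–C.

## 2. Capital allocation problem

Let $d\ge3$. The losses $X_1,\dots,X_d$ have continuous margins $F_j$, each supported on an interval, and a copula with a positive density. We work with the scores
$$
Y_j=\log\frac{F_j(X_j)}{1-F_j(X_j)}.
$$
Each $Y_j$ is standard logistic, and the density $\psi$ of $Y$ depends only on the copula. The margins enter through continuous, strictly increasing functions $Q_j$ with $X_j=Q_j(Y_j)$.

We write $S(y)=\sum_jQ_j(y_j)$ and $\|y\|=\max_j|y_j|$. The Euclidean norm is $|\cdot|$, and inequalities between vectors are componentwise. For $p\in[1/2,1)$, put $t=1-p$ and $L=\log(1/t)$. The letter $c$ denotes positive absolute constants.

**Definition 1.** Let $p\ge3/4$ and $0<\varepsilon\le1/2$. A vector $\widehat{\mathrm{AC}}$ is an *$\varepsilon$-allocation* if there is a $v$ with $|\mathbb P(S\ge v)-t|\le\varepsilon t$ such that
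$$
\big|\widehat{\mathrm{AC}}_j-\mathbb E[X_j\mid S=v]\big|\le\varepsilon\sqrt{\mathrm{Var}(X_j\mid S=v)}
$$
for every $j$ for which this variance is finite.

This is the accuracy of the usual two-step procedure, which estimates VaR and then allocates the estimate.

## 3. MCMC estimators

### 3.1. The independence sampler

For a target density $\pi$ and a proposal density $q$, the independence MH sampler draws $y'\sim q$. It moves from $y$ to $y'$ with probability $\min\{1,\pi(y')q(y)/(\pi(y)q(y'))\}$. Put
$$
\mathrm{gap}(q,\pi)=\operatorname*{ess\,inf}_{\{\pi>0\}}\ q/\pi .
$$
This is the spectral gap of the chain; see Liu (1996) and Wang (2022).

If $q\ge g\pi$ with $g>0$, the transition kernel dominates $g\pi$. We use three standard consequences (Tierney 1994, Mengersen and Tweedie 1996).

- From any point of $\{\pi>0\}$, the total variation distance to $\pi$ after $N$ steps is at most $(1-g)^N$.
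- The CLT holds for every $h\in L^2(\pi)$.
- In stationarity, the lag-$n$ autocorrelation is at most $(1-g)^n$, so the average of $h$ over $N$ steps has variance at most $2\mathrm{Var}_\pi(h)/(gN)$.

### 3.2. Optimal choice of the proposal distribution

Let $\bar F(y)=\mathbb P(Y\ge y)$, and define
$$
R_t=\{y:\bar F(y)\le t\},\qquad K(t)=\mathbb P(Y\in R_t).
$$
Then $K$ is the Kendall function of the survival copula (Genest and Rivest 1993, Barbe *et al.* 1996). If $S(y)\ge v$, then $Y\ge y$ implies $S\ge v$. Hence, for all margins,
$$
\mathbb P(S\ge v)\le t\quad\Longrightarrow\quad\{S\ge v\}\subset R_t. \tag{2}
$$
Fairbrother *et al.* (2022) use this observation to generate scenarios for monotone losses. We show that it leads to an exactly optimal proposal.

Let $\pi^Q=\psi\,1_{\{S\ge\mathrm{VaR}_p(S)\}}/t$ be the tail-conditional density under the margins $Q=(Q_1,\dots,Q_d)$. It is the target for expected shortfall contributions.

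**Theorem 3.1.** *For every copula with a positive density,*
$$
\sup_q\ \inf_Q\ \mathrm{gap}(q,\pi^Q)=\frac{t}{K(t)},
$$
*and the supremum is attained by $q=\psi1_{R_t}/K(t)$.*

*Proof.* By (2), the stated proposal has gap $t/K(t)$ for every $Q$.

Conversely, suppose that $\mathrm{gap}(q,\pi^Q)\ge g$ for all $Q$. Fix $y$ with $\bar F(y)<t$. Choose $y'$, strictly smaller in every coordinate, with $\bar F(y')<t$. Choose increasing bijections $Q_j:\mathbb R\to(0,1)$ with $Q_j(y'_j)=1/4$ and $Q_j(y_j)=1-1/(4d)$.

The event $S\ge d-1/2$ forces $Y\ge y'$, so $\mathrm{VaR}_p(S)\le d-1/2<S(y)$. Thus $q\ge g\psi/t$ almost everywhere in a neighbourhood of $y$.

Countably many such neighbourhoods cover $\{\bar F<t\}$. The set $\{\bar F=t\}$ is null, because $\bar F$ is strictly decreasing in the direction $\mathbf 1=(1,\dots,1)$. Integration gives $1\ge gK(t)/t$. ∎

Call a density $q_1$ *$(t,M)$-dominating* if $\psi\le Mt\,q_1$ on $R_t$. The smallest possible $M$ is $K(t)/t$. The crude choice $q_1=\psi$ has $M=1/t$.

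**Example 1 (survival Clayton copula).** Here $1-F_j(X_j)=(1+E_j/V)^{-1/\theta}$, with independent standard exponentials $E_j$ and an independent $V\sim\mathrm{Gamma}(1/\theta)$. The region $R_t$ is $\{\sum_jE_j/V\ge t^{-\theta}-1\}$, and
$$
\frac{K(t)}t=\sum_{i=0}^{d-1}\binom{1/\theta+i-1}{i}(1-t^\theta)^i\le\binom{1/\theta+d-1}{d-1}.
$$
To sample the optimal proposal, draw $\sum_jE_j/V$ from its truncated law and split it uniformly on the simplex. For $d=3$ and $\theta=1/2$, the values used by Koike and Minami (2019), the gap is at least $1/6$ for all margins and all confidence levels.

**Example 2 (positive dependence).** Suppose that $Y$ is conditionally increasing in sequence. Then $Y$ is a nondecreasing function of independent uniform variables $V_1,\dots,V_d$, so $\bar F(Y)\ge\prod_j(1-V_j)$. Therefore $K(t)/t\le\sum_{i<d}L^i/i!$. In fixed dimension, the cost of rarity is only a power of its logarithm.

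## 4. The proposed method

### 4.1. Assumptions and setup

Conditioning on a null event requires some regularity.

**Assumption 1.** The functions $\psi$ and $Q_j$ are continuously differentiable, $Q_j'>0$, and for a known $\Lambda\ge1$:

(i) $\sum_j\partial_j\log\psi(y)\ge-\Lambda(1+\|y\|)$ for all $y\in\mathbb R^d$;

(ii) for each $j$ there is a $\sigma_j\ge\max\{0,-Q_j(0)\}$ such that
$$
\frac{\sigma_j+|Q_j(y)|}{\Lambda(1+|y|)}\le Q_j'(y)\le\Lambda\big(\sigma_j+|Q_j(y)|\big),\qquad y\in\mathbb R.
$$

Condition (i) holds for Clayton and survival Clayton copulas, where differentiation gives $|\partial_j\log\psi|\le3+(d+1)\theta$. It holds for Gaussian and $t$ copulas with $\Lambda=c(d/\lambda_{\min}(P))^{3/2}$; see Appendix B.1.

Condition (ii) does not depend on position sizes. Standard tail expansions verify it for Pareto, lognormal, gamma and Weibull margins with $\sigma_j=0$, and for normal, $t$ and skew-$t$ margins with $\sigma_j>0$. These types can be mixed in one portfolio.

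Put $\sigma=\sum_j\sigma_j$. If $\sigma=0$, then all $Q_j$ are positive. Thus $\sigma+|v|>0$ for every $v$ in the range of $S$.

Fix such a $v$. Every $y$ can be written uniquely as $y=y^*+s\mathbf 1$ with $S(y^*)=v$. The map $y\mapsto y^*$ multiplies all the odds $F_j/(1-F_j)$ by a common factor. With $J(y)=\sum_jQ_j'(y_j)$, the joint density of $(Y_j-Y_d)_{j<d}$ and $S$ is $\psi(y^*)/J(y^*)$. This defines the density $f_S(v)$ and the law of $Y$ given $S=v$. By a change of variables, it is the usual law with density proportional to $f_X(x',v-\mathbf 1^{\mathsf T}x')$.

We spread this law over a thin layer above the level set:
$$
\pi_v(y)=\frac{\psi(y^*)}{f_S(v)J(y^*)}\cdot\frac{1_{\{0\le s\le\delta(y^*)\}}}{\delta(y^*)},\qquad \delta(y^*)=\frac1{\Lambda(2+\|y^*\|)}. \tag{3}
$$
If $y\sim\pi_v$, then $y^*$ has exactly the law of $Y$ given $S=v$, so the layer introduces no bias. The weight $1/J$ is that of conditional MC (Trotter and Tukey 1956). The unknown $f_S(v)$ cancels in the acceptance probability.

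### 4.2. The MH estimator of VaR contributions

Given a dominating density $q_1$, we use the defensive mixture (Hesterberg 1995)
$$
q=\frac{q_0+q_1}2,\qquad q_0(y)=\psi(y)\,\frac{2}{\pi d}\sum_{j=1}^d\cosh(y_j/2). \tag{4}
$$
To sample $q_0$, choose $j$ uniformly, draw $F_j(X_j)$ from the $\mathrm{Beta}(\frac12,\frac12)$ law, and draw the other coordinates from the conditional copula. This is close to a construction of Arbenz *et al.* (2018).

**Theorem 4.1.** *Let Assumption 1 hold, let $q_1$ be $(t,M)$-dominating, and let $0<\mathbb P(S\ge v)\le t$. Then*
$$
\pi_v\le c\,\Lambda^2(L^2M+d)\,\mathcal E(v)\,q,\qquad\text{where}\quad\mathcal E(v)=\frac{t}{(\sigma+|v|)f_S(v)}.
$$
*Hence the MH chain is uniformly ergodic. The average of $Q_j(y_j^*)$ along the chain is consistent for $\mathbb E[X_j\mid S=v]$ and asymptotically normal whenever $\mathrm{Var}(X_j\mid S=v)<\infty$.*

At $v=\mathrm{VaR}_p(S)$, the factor $\mathcal E(v)$ is the relative sensitivity of VaR to $\log(1-p)$. The following algorithm controls it by slightly randomizing the level. The same step starts the chain in stationarity.

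**Algorithm 1** (MH estimator of VaR contributions). Fix a sample size $N$ and a $(2t,M)$-dominating density $q_1$.

1. Draw $y^{(1)},\dots,y^{(N)}$ independently from $q_1$, and set
$$
\hat H(x)=\frac1N\sum_{n=1}^N 1_{\{S(y^{(n)})\ge x\}}\frac{\psi(y^{(n)})}{q_1(y^{(n)})},\qquad v_\pm=\sup\{x:\hat H(x)\ge t(1\mp2\varepsilon/3)\}.
$$
2. Draw $y\sim q_1$ until one draw is accepted, with acceptance probability $1_{\{v_-\le S(y)\le v_+\}}\min\{1,\psi(y)/(2Mtq_1(y))\}$. Abort after $N$ failures. Set $v=S(y)$.
3. Starting from $y+s\mathbf 1$, with $s$ uniform on $[0,\delta(y)]$, run $N$ MH steps with target (3) and proposal (4).
4. Return the average of $(Q_1(y_1^*),\dots,Q_d(y_d^*))$ along the path.

**Theorem 4.2.** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-allocation with probability at least $3/4$ whenever*
$$
N\ge c\,M\,d^2\big(\Lambda\varepsilon^{-1}\log(d/t)\big)^3 .
$$
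*In particular, for every copula satisfying the assumption one may take $M=K(2t)/(2t)$.*

Both theorems are proved in Appendix A.

## 5. Gaussian and $t$ copulas

### 5.1. An explicit proposal distribution

Let $P=(\langle a_i,a_j\rangle)_{i,j}$ be nonsingular, with unit vectors $a_j\in\mathbb R^d$. Let $W=G/\xi$, where $G$ is standard normal and $\nu\xi^2\sim\chi^2_\nu$ is independent of $G$. For $\nu=\infty$, put $\xi=1$. The $t$ copula is the copula of $Z_j=\langle a_j,W\rangle$.

Write $T$, $\bar T$ and $\tau$ for the distribution function, survival function and density of $Z_j$. The vectors $W$ and $Y$ determine each other, so we may specify proposals for $W$. Put
$$
\kappa=\frac{1-\rho}\rho,\qquad \Delta=\kappa\log d,\qquad m=\min(\nu,L),\qquad k=\Big\lceil\sqrt{\kappa m/\log d}\,\Big\rceil .
$$
Each of the $d^k$ index tuples $(j_1,\dots,j_k)$ defines a *basket*
$$
b=\frac{a_{j_1}+\dots+a_{j_k}}{|a_{j_1}+\dots+a_{j_k}|}.
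$$

**Theorem 5.1.** *Let $M=6d^3\exp(2\Delta+5\sqrt{\Delta m})$, and suppose that $Mt<1$. Define $z_0>0$ by $\bar T((1+\kappa/k)z_0)=3t\,d^{2(\kappa+k)}$. Then*
$$
R_t\subset\bigcup_b\{w:\langle b,w\rangle\ge z_0\},\qquad d^k\,\bar T(z_0)\le Mt .
$$
*Consequently, choosing a tuple uniformly and drawing $W$ conditionally on $\langle b,W\rangle\ge z_0$ gives a $(t,M)$-dominating density.*

Thus, whatever the margins, a loss beyond VaR requires some small, equally weighted basket of the $Z_j$ to be extreme. The same cover works for every increasing event of probability at most $t$. The method of sampling a union in this way goes back to Karp and Luby (1983); see Owen *et al.* (2019) for half-spaces.

For the Gaussian copula, the sharp exponent in Theorem 3.1 can also be found.

**Proposition 5.2.** *Fix $\rho\in(0,1)$ and $x>0$, and let $d\to\infty$. Every Gaussian copula with dependence parameter at least $\rho$ satisfies*
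$$
K(d^{-x})\le d^{-(\sqrt x-\sqrt{2\kappa})_+^2+o(1)}.
$$
*Equality holds when all pairwise correlations equal $\rho$.*

In the equicorrelated model, margin-free proposals therefore gain a power of $d$ over crude MC exactly when $x>2\kappa$.

### 5.2. The cost of VaR contributions

Let $\mathcal M(d,\rho,\nu,L)$ be the class of allocation problems satisfying Assumption 1 that have a $t_\nu$ copula, at most $d$ exposures, dependence parameter at least $\rho$, and $\log(1/(1-p))\le L$. Below, poly denotes a polynomial in $d$, $L$, $\Lambda$ and $1/\varepsilon$, and $\Gamma$ is given by (1).

Upper bounds count real operations. A univariate random draw, an evaluation of $Q_j$, $Q_j'$ or a univariate special function, and the solution of a monotone scalar equation each count as one operation. Lower bounds concern randomized Turing machines with success probability $3/4$. These receive explicit formulas for the model, with parameters available to any precision.

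We use the randomized forms of two hypotheses of Impagliazzo and Paturi (2001).

- The *exponential time hypothesis* (ETH): for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$.
- The *strong* hypothesis (SETH): there is no $\delta>0$ such that $r$-SAT can be decided in time $O(2^{(1-\delta)n})$ for every $r$.

**Theorem 5.3.**

*(i) On $\mathcal M(d,\rho,\nu,L)$, Algorithm 1 returns an $\varepsilon$-allocation with probability at least $3/4$ at cost*
$$
\mathrm{poly}\cdot\min\{e^{6\Gamma},(1-p)^{-1}\}.
$$

*(ii) There is an absolute constant $c_0$ with the following property. Let $k\ge1$ be any integer, let $n$ be a sufficiently large multiple of $k$, and put $d=(k2^{n/k})^3$. For every $(\rho,\nu,L)$ with $\Gamma\ge c_0n$, satisfiability of a 3-CNF formula with $n$ variables can be decided from one $\varepsilon$-allocation for a problem in $\mathcal M(d,\rho,\nu,L)$. The construction time, $\Lambda$ and $1/\varepsilon$ are bounded by a fixed polynomial in $d$ and $L$.*

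*Consequently, under ETH there is a $c_*>0$ such that no algorithm has cost $\mathrm{poly}\cdot e^{c_*\Gamma}$. This remains true for any single value of $\nu$, and for Gaussian copulas whose correlations all exceed any fixed number below one.*

*(iii) Fix $\nu$ and $\delta\in(0,1)$. An algorithm of cost $\mathrm{poly}\cdot(1-p)^{-1+\delta}$ for all $t_\nu$ copulas would decide $r$-SAT in time $O(2^{(1-\delta/4)n})$ for every $r$, contradicting SETH.*

The reduction in (ii) applies to every combination of $\rho$, $\nu$ and $L$, so each term in (1) is needed. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 5.3. Guidelines and limitations

The results suggest computing or bounding $K(t)/t$ first. If it is moderate, Algorithm 1 with a dominating proposal needs no tuning to the shape of the conditional distribution, even when that distribution is multimodal. Example 1 and Theorem 5.1 supply such proposals. If $K(t)$ is close to one, an independence proposal must use the margins in order to improve on crude MC.

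There are four limitations.

- The bounds are worst-case statements. With several hundred weakly correlated assets and $p=0.999$, they guarantee no gain over crude MC.
- For a general copula, Theorem 4.2 counts proposals. Generating them cheaply is a separate task.
- Assumption 1 excludes margins that are discrete or bounded above. The inclusion (2) and Theorem 5.1 do not need this assumption.
- Rounding errors in Algorithm 1 are not analysed.

## 6. Concluding remarks

The Kendall function of the survival copula measures exactly how well one proposal can serve all margins on the tail event. The same efficiency is available for VaR contributions, up to polynomial factors. For Gaussian and $t$ copulas, under ETH, knowledge of the margins can improve the worst-case exponent only by a constant factor. Positive correlation makes the cost subpolynomial in $1/(1-p)$, and positive correlation together with tail dependence makes it polylogarithmic.

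Two questions remain open: the sharp constant in front of $\Gamma$, and the corresponding classification for vine and nested Archimedean copulas.

## Appendix A. Convergence of the MH estimator

### A.1. Proof of Theorem 4.1

Let $\pi_v(y)>0$. Then $0\le s\le\delta(y^*)\le1$, so $S(y)\ge v$, and $y\in R_t$ by (2). Assumption 1 gives
$$
\psi(y^*)\le \mathrm e\,\psi(y),\qquad J(y^*)\ge\frac{\sigma+|v|}{\Lambda(1+\|y^*\|)}.
$$
Since $\|y^*\|\le\|y\|+1$, it follows that
$$
f_S(v)\,\pi_v(y)\le\frac{\mathrm e\,\Lambda^2(3+\|y\|)^2\psi(y)}{\sigma+|v|}.
$$

If $\|y\|\le4L$, domination gives $(3+\|y\|)^2\psi\le cL^2Mt\,q$.

If $\|y\|>4L$, we use $q_0\ge\psi e^{\|y\|/2}/(\pi d)$ and $(3+\|y\|)^2\le ce^{\|y\|/4}$. They give $(3+\|y\|)^2\psi\le cd\,e^{-\|y\|/4}q\le cdt\,q$.

These bounds show that $f_S(v)$ is finite and prove the inequality. The other claims follow from Section 3.1. ∎

### A.2. Proof of Theorem 4.2

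**Lemma A.1.** *If $v_-<v_+$, $\mathbb P(S\ge v_-)\le1/2$ and $\mathbb P(S\ge v_+)\ge t/2$, then*
$$
\int_{v_-}^{v_+}\frac{dv}{\sigma+|v|}\le c\Lambda\log(d/t).
$$

*Proof.* Let $y_0=\log(8d/t)$ and $B=\{\|y\|\le y_0\}$. Then $\mathbb P(Y\notin B)\le2de^{-y_0}=t/4$. Hence $B$ meets both $\{S\le v_-\}$ and $\{S\ge v_+\}$, and so $[v_-,v_+]\subset S(B)$.

Put $\omega_j=\sigma_j+|Q_j|$. The function $\log\omega_j$ is $\Lambda$-Lipschitz, so $\sum_j\omega_j(y_j)$ varies on $B$ by a factor of at most $e^{2\Lambda y_0}$.

If $Q_j(y_j)<-\sigma_j$, then $\omega_j=2\sigma_j$ somewhere between $y_j$ and $0$, because $Q_j(0)\ge-\sigma_j$. Thus the negative part $Q_j^-$ is at most $2\sigma_je^{\Lambda y_0}$ on $B$, and
$$
\sigma+|S|\le\sum_j\omega_j=\sigma+S+2\sum_jQ_j^-\le5e^{\Lambda y_0}(\sigma+|S|).
$$
Therefore $\sigma+|v|$ varies on $[v_-,v_+]$ by a factor of at most $5e^{3\Lambda y_0}$. The integral is at most twice the logarithm of this factor. ∎

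We show that each of four events fails with probability at most $1/16$, given the preceding ones.

*Step 1 locates the level.* If $\mathbb P(S\ge x)\le2t$, then (2) shows that $\hat H(x)$ is unbiased, with variance at most $4Mt^2/N$. Apply Chebyshev's inequality at the four points with tail probabilities $t(1\pm\varepsilon)$ and $t(1\pm\varepsilon/3)$. With probability at least $15/16$, all four errors are below $\varepsilon t/3$. By monotonicity of $\hat H$, every $v\in[v_-,v_+]$ then satisfies $|\mathbb P(S\ge v)-t|\le\varepsilon t$, and $\mathbb P(v_-\le S\le v_+)\ge2\varepsilon t/3$.

*Step 2 terminates.* Each trial succeeds with probability at least $\varepsilon/(3M)$. The accepted point has the law of $Y$ given $v_-\le S\le v_+$. Hence, conditionally on $v$, the chain in step 3 starts from $\pi_v$.

*The factor $\mathcal E(v)$ is moderate.* By Lemma A.1,
$$
\mathbb E\,\mathcal E(v)=\frac{t}{\mathbb P(v_-\le S\le v_+)}\int_{v_-}^{v_+}\frac{dv}{\sigma+|v|}\le\frac{c\Lambda\log(d/t)}\varepsilon .
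$$
Markov's inequality and Theorem 4.1, applied at level $2t$, give $q\ge g\pi_v$ with $1/g\le cMd\,\Lambda^3\log^3(d/t)/\varepsilon$.

*The averages are accurate.* By Section 3.1, the $j$th average has variance at most $2\mathrm{Var}(X_j\mid S=v)/(gN)$. Chebyshev's inequality and a union bound show that $N\ge32d/(g\varepsilon^2)$ suffices. ∎

## Appendix B. Upper bounds for Gaussian and $t$ copulas

Formulas involving $\nu$ are read as limits when $\nu=\infty$. Let $\Phi$ be the standard normal distribution function, with density $\varphi$, and let $\bar\Phi=1-\Phi$. We use three published facts about a standard normal vector $G$.

- **(G1)** For a Borel set $A$, $\Phi^{-1}(\mathbb P(G\in A+x))\ge\Phi^{-1}(\mathbb P(G\in A))-|x|$ (Kuelbs and Li 1998).
- **(G2)** If $f$ is convex and $f(G)$ is integrable, then $\mathbb P(f(G)\le\mathbb Ef(G))\ge1/2$ (Kwapień 1994).
- **(G3)** If $f$ is 1-Lipschitz and $\mathbb P(f(G)\ge a)\ge\Phi(b)$, then $\mathbb P(f(G)\ge a-s)\ge\Phi(b+s)$ for $s\ge0$ (Borell 1975).

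### B.1. Univariate estimates and Assumption 1(i)

**Lemma B.1.** *For $x\ge0$ and $b\ge1$:*

*(a) $\frac13e^{-x^2}\le\bar\Phi(x)\le\bar T(x)\le\frac12(1+x^2/\nu)^{-\nu/2}$;*

*(b) $\bar T(x/b)\le\min\{b^\nu\bar T(x),\ \bar T(x)^{1/b^2}\}$;*

*(c) $\bar T(x)/\tau(x)\le\min\{(\nu+x^2)/(\nu x),\ 3(1+x)\}$.*

*Proof.* We have $\bar\Phi(x)=\frac12e^{-x^2/2}\,\mathbb Ee^{-x|G_1|}$ and $\bar T(x)=\mathbb E\bar\Phi(\xi x)$.

(a) The first inequality follows from Jensen's inequality and $x\sqrt{2/\pi}\le x^2/2+1/\pi$. The second follows from convexity of $\bar\Phi$ on $[0,\infty)$ and $\mathbb E\xi\le1$. The third is $\bar T(x)\le\frac12\mathbb Ee^{-\xi^2x^2/2}$.

(b) Integrating $\tau(x/b)\le b^{\nu+1}\tau(x)$ gives the first bound. Jensen's inequality in the formula for $\bar\Phi$ gives $\bar\Phi(x/b)\le\bar\Phi(x)^{1/b^2}$. A second application, to the average over $\xi$, gives the second bound.

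(c) The function $(\nu+x^2)\tau(x)/(\nu x)$ vanishes at infinity and has derivative $-(1+x^{-2})\tau(x)$. This gives the first bound, which is at most $1+x$ for $x\ge1$. For $x<1$, we have $\bar T(x)\le\tau(x)+2\tau(1)\le3\tau(x)$. ∎

To verify Assumption 1(i), write $z_j=z(y_j)$, so that $z'=T\bar T/\tau$. Part (c) gives $z'\le3(1+|z|)$ and
$$
|(\log z')'|\le1+z'\,\frac{(\nu+1)|z|}{\nu+z^2}\le3 .
$$
Let $R^2=z^{\mathsf T}P^{-1}z$. Then $|z_j|\le R$, and the log-density of $Z$ has gradient $-(\nu+d)P^{-1}z/(\nu+R^2)$. Therefore
$$
\Big|\sum_j\partial_j\log\psi\Big|\le3d+3\sqrt{\frac d{\lambda_{\min}}}\,\frac{(\nu+d)R(1+R)}{\nu+R^2}\le3d+6\sqrt{\frac d{\lambda_{\min}}}\Big(d+1+\frac{\nu R^2}{\nu+R^2}\Big).
$$
Since $R^2\le d\|z\|^2/\lambda_{\min}$, the last fraction is at most $(d/\lambda_{\min})\,\nu\log(1+\|z\|^2/\nu)$. By (a), this is at most $2d\|y\|/\lambda_{\min}$. Thus $\Lambda=c(d/\lambda_{\min})^{3/2}$ suffices.

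### B.2. Proof of Theorem 5.1

Let $\mathcal C=\{w:\langle a_j,w\rangle\ge0\text{ for all }j\}$. Then $R_t=\{w:\mathbb P(W\in w+\mathcal C)\le t\}$. The next lemma holds in any ambient dimension.

**Lemma B.2.** *For every vector $\theta$ and every $\alpha>0$,*
$$
\mathbb P(W\in\theta+\mathcal C)\ge\tfrac13e^{-2(1+1/\alpha)\Delta}\ \bar T\big(\sqrt{1+\alpha}\,|\theta|\big).
$$

*Proof.* The point of the convex hull of the $a_j$ nearest to the origin has length $\sqrt\rho$. Its direction $e$ satisfies $\langle a_j,e\rangle\ge\sqrt\rho$ for all $j$.

The function $f(w)=\max_j\{-\langle a_j,w\rangle/\langle a_j,e\rangle\}$ is convex, and $w+se\in\mathcal C$ if and only if $f(w)\le s$. The vectors $a_j/\langle a_j,e\rangle-e$ have squared length at most $\kappa$. The usual bound for a Gaussian maximum gives $\mathbb Ef(G)\le\sqrt{2\Delta}$. By (G2),
$$
\mathbb P\big(G+\sqrt{2\Delta}\,e\in\mathcal C\big)\ge\tfrac12. \tag{5}
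$$
Conditioning on $\xi$ and using (G1), we obtain $\mathbb P(W\in\theta+\mathcal C)\ge\mathbb E\bar\Phi(\xi|\theta|+\sqrt{2\Delta})$. Moreover,
$$
(\xi|\theta|+\sqrt{2\Delta})^2\le(1+\alpha)\xi^2|\theta|^2+2(1+1/\alpha)\Delta .
$$
For $x_1,x_2\ge0$, we have $\bar\Phi(\sqrt{x_1^2+x_2^2})\ge\bar\Phi(x_1)\bar\Phi(x_2)$, because the quadrant above $(x_1,x_2)$ lies in a half-plane at that distance from the origin. Lemma B.1(a) completes the proof. ∎

Put $\alpha=\kappa/k$ and $\beta=\frac13d^{-2(\kappa+k)}$, which is the prefactor in Lemma B.2. The choice of $k$ gives
$$
k\log d\le\sqrt{\Delta m}+\log d,\qquad \alpha m\le\sqrt{\Delta m}. \tag{6}
$$
Hence $t/\beta\le Mt/2<1/2$. So $z_0>0$ is well defined, and $\bar T((1+\alpha)z_0)=t/\beta$.

Let $w\in R_t$, and let $\theta$ be its projection onto the cone generated by the $a_j$. Then $\langle a_j,w-\theta\rangle\le0$ for all $j$, and $\langle\theta,w\rangle=|\theta|^2$. The first property gives $\theta+\mathcal C\subset w+\mathcal C$. By Lemma B.2, $\beta\bar T(\sqrt{1+\alpha}\,|\theta|)\le t$, that is,
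$$
|\theta|\ge\sqrt{1+\alpha}\,z_0 .
$$

We now use Maurey's sampling argument (Pisier 1981). Eldan (2018) makes a related use of the small Gaussian width of a set of directions.

The vector $\theta$ is a positive multiple of a convex combination $\bar a=\sum_j\mu_ja_j$, and $\langle\bar a,w\rangle=|\bar a||\theta|$. Let $\hat a$ be the average of $k$ independent vectors, each equal to $a_j$ with probability $\mu_j$. Since $|\bar a|^2\ge\rho$,
$$
\mathbb E|\hat a|^2=|\bar a|^2+\frac{1-|\bar a|^2}k\le(1+\alpha)|\bar a|^2 .
$$
Thus $\mathbb E[\langle\hat a,w\rangle-z_0|\hat a|]\ge|\bar a|\big(|\theta|-\sqrt{1+\alpha}\,z_0\big)\ge0$. Some basket therefore satisfies $\langle b,w\rangle\ge z_0$.

Lemma B.1(b) and $1-(1+\alpha)^{-2}\le2\alpha$ give $\bar T(z_0)\le(t/\beta)e^{2\alpha m}$. By (6),
$$
d^k\bar T(z_0)\le3t\,d^{3k+2\kappa}e^{2\alpha m}\le Mt .
$$
Finally, $q_1/\psi$ equals the number of tuples with $\langle b,w\rangle\ge z_0$, divided by $d^k\bar T(z_0)$. On $R_t$ this is at least $1/(Mt)$. ∎

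### B.3. Proof of Theorem 5.3(i)

The choice $q_1=\psi$ in Theorem 4.2 has cost $\mathrm{poly}/t$. This proves the claim unless $\Gamma=\Delta+\sqrt{\Delta m}$ and $12d^3e^{5\Gamma}t<1$.

In the remaining case, Theorem 5.1 applies at level $2t$, with $M\le6d^3e^{5\Gamma}$. Evaluating $q_1$ costs $\mathrm{poly}\cdot d^k$, and $d^k\le de^\Gamma$ by (6). Sampling from $q_0$ or $q_1$ requires one univariate draw followed by a conditional multivariate $t$ draw. The total cost is $\mathrm{poly}\cdot e^{6\Gamma}$, and we use the cheaper of the two proposals. ∎

### B.4. Proof of Proposition 5.2

*Upper bound.* By (G1), the function $f(w)=\Phi^{-1}(\mathbb P(G\in w+\mathcal C))$ is 1-Lipschitz. Let $G'$ be an independent copy of $G$. Since $G-G'$ has the law of $\sqrt2\,G$, inequality (5) gives
$$
\mathbb E\Phi\big(f(G')+2\sqrt\Delta\big)\ge\mathbb E\Phi\big(f(G'-2\sqrt\Delta\,e)\big)\ge\tfrac12 .
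$$
Hence $\mathbb P(f(G')\ge-2\sqrt\Delta-1)\ge\frac12-\Phi(-1)>\Phi(-1)$. For $u>2\sqrt\Delta+1$, (G3) yields
$$
K(\bar\Phi(u))=\mathbb P(f(G')\le-u)\le\bar\Phi(u-2\sqrt\Delta-2).
$$
When $\bar\Phi(u)=d^{-x}$, we have $u\sim\sqrt{2x\log d}$, and the bound follows.

*Lower bound.* Write $Z_j=\sqrt\rho\,(G_0+\sqrt\kappa\,G_j)$. Fix $a\in(0,1)$, and put $s=a\sqrt{\log d}$ and $t=d^{-x}$. For large $d$, with probability at least $1/2$ and independently of $G_0$, at least $d\bar\Phi(s)/2$ of the $G_j$ exceed $s$.

Given such a $G$, an independent copy $G'$ has $G_j-G'_j\ge2s$ for some $j$, except with probability at most
$$
\exp(-d\bar\Phi(s)^2/2)=\exp(-d^{1-a^2+o(1)})\le t/2 .
$$
For such a $G'$, the inequality $Z'\ge Z$ forces $G_0'\ge G_0+2a\sqrt\Delta$. Therefore
$$
K(t)\ge\tfrac12\bar\Phi\big(\bar\Phi^{-1}(t/2)-2a\sqrt\Delta\big).
$$
Let $d\to\infty$ and then $a\to1$. ∎

## Appendix C. Lower bounds

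We encode a formula in a credit portfolio, calibrate the portfolio in two ways, and then smooth its margins.

Fix integers $r\ge3$ and $k\ge1$, and a number $0<\eta\le1/(12r)$. The number of variables $n$ is a multiple of $k$, sufficiently large in terms of $r$, $k$ and $\eta$.

### C.1. The portfolio

Given an $r$-CNF formula, split its variables into $k$ equal blocks, as in Pătraşcu and Williams (2010). A *vertex* is an assignment to one block, so there are $h=k2^{n/k}$ vertices. An *edge* is either a pair of vertices from the same block, or a set of at most $r$ vertices from distinct blocks that together falsify a clause. A vertex set is *independent* if it contains no edge. The formula is satisfiable if and only if there is an independent set of size $k$.

The portfolio has one exposure for each vertex, one for each edge, and $h$ further exposures called guards. Its size is $d\le h^r$.

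Let $W=G/\xi$ have coordinates $W_0$, $(W_i)_{i\le h}$, $(W_i')_{i\le h}$ and $(W_j'')_{j\le d}$. For parameters $u\ge0$, $\kappa_0>0$ and $\lambda\ge1$, put
$$
V_j=\frac{W_0-u}{\sqrt{\kappa_0}}+\frac{W_j''}h,\qquad V=\max_jV_j .
$$

| Exposure $j$ | Defaults when | Size $\ell_j$ |
|---|---|---|
| vertex $i$ | $V_j+W_i\ge\lambda$ | $1$ |
| edge $E$ | $V_j-\lvert E\rvert^{-1/2}\sum_{i\in E}W_i\ge-\lvert E\rvert^{1/2}(1-5\eta)\lambda$ | $h$ |
| guard $i$ | $V_j-W_i'\ge-\lambda$ | $h$ |

Each left-hand side equals $\varsigma Z_j-u/\sqrt{\kappa_0}$, where $\varsigma^2=1/\kappa_0+1+h^{-2}$ and $Z_j=\langle a_j,W\rangle$ for a unit vector $a_j$. The common loading on $W_0$ shows that this copula has $\kappa\le2\kappa_0$, and that all its correlations are at least $2/(1+2\kappa_0)-1$. The terms $W_j''$ give $\lambda_{\min}(P)\ge(h\varsigma)^{-2}$.

Say that an exposure *nearly defaults* if its inequality holds with the right-hand side lowered by $\eta\lambda$. Let $D$ and $D^+$ be the total sizes of the defaulting and nearly defaulting exposures. Put $D^*=k+h(d-h)$. A total of at least $D^*$ is reached exactly when all edges, all guards and at least $k$ vertices contribute.

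**Lemma C.1.** *If the formula is unsatisfiable and $D^+\ge D^*$, then $V>\eta\lambda$ and $\max_iW_i'\le2V/\eta$.*

*Proof.* Suppose that $V\le\eta\lambda$. Every nearly defaulting vertex then has $W_i\ge(1-2\eta)\lambda$. The average of the $W_i$ over any edge is at most $(1-3\eta)\lambda$. So the nearly defaulting vertices form an independent set of size at least $k$, a contradiction.

The guards now give $W_i'\le V+(1+\eta)\lambda\le(2+1/\eta)V\le2V/\eta$. ∎

### C.2. Two calibrations

We choose the parameters and a number $t\le1/4$ so that
$$
\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ \mathbb P(D\ge D^*)\ge2t,\\
\text{unsatisfiable}&\ \Longrightarrow\ \mathbb P(D^+\ge D^*)\le t/8.
\end{aligned}\tag{7}
$$

**Lemma C.2 (weak correlation).** *Let $a=(1+\eta)^4/(1-6r\eta)^2$ and $c_1=32\eta^{-2}(a+2r+2)$. For every $\nu\in[1,\infty]$, property (7) holds with*
$$
u=0,\qquad\kappa_0=c_1k,\qquad\lambda=\frac{\sqrt{2\log h}}{1-6r\eta},\qquad t=h^{-ak-r-1}.
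$$

*Proof.* Let $I$ be an independent set of size $k$. Consider the following conditions:

- $1\le\xi\le1+\eta$;
- $G_0\ge\max_j|G_j''|$;
- $G_i\le\sqrt{2\log h}$ for $i\notin I$, and $G_i'\le\sqrt{2\log h}$ for all $i$;
- $\lambda\le W_i\le(1+\eta)\lambda$ for $i\in I$.

Since $\kappa_0\le h^2$, they imply that all $V_j\ge0$. Every edge contains a vertex outside $I$, so
$$
\sum_{i\in E}W_i\le(|E|-1)(1+\eta)\lambda+(1-6r\eta)\lambda\le|E|(1-5\eta)\lambda .
$$
Thus all edges, all guards and all vertices in $I$ default.

The first condition has probability at least some $c_\eta>0$, uniformly in $\nu$. Indeed, this probability is positive and continuous on $[1,\infty)$, tends to $1/2$, and equals $1$ at $\nu=\infty$.

Given $\xi$, the other three conditions are independent. Their probabilities are at least $1/(2d+2)$, $(1-\frac1{2h})^{2h}\ge\frac14$ and
$$
\big(\eta\lambda\,\varphi((1+\eta)^2\lambda)\big)^k\ge h^{-ak},
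$$
respectively. The product of the four bounds is at least $2t$ for large $h$.

Now let the formula be unsatisfiable. By Lemma C.1, $D^+\ge D^*$ implies $\max_iG_i'\le2\xi V/\eta$. Each $\xi V_j$ is centred normal with variance at most $2/\kappa_0$. Split according to whether $\max_iG_i'\le\sqrt{(\log h)/2}$, and use Lemma B.1(a):
$$
\mathbb P(D^+\ge D^*)\le e^{-\sqrt h/3}+d\,\bar\Phi\Big(\frac\eta4\sqrt{\kappa_0\log h}\Big)\le e^{-\sqrt h/3}+h^{r-\eta^2\kappa_0/32}\le\frac t8 .\qquad∎
$$

**Lemma C.3 (strong correlation).** *Let $r=3$, $\eta=1/36$ and $0<\kappa_0\le k$. There is a $u$ with*
$$
1/\kappa_0\le u^2\le c\,k^2(\log h)/\kappa_0
$$
*such that, for every $\nu\ge u^2$, property (7) holds with some $\lambda\ge1$ and some $t\in[e^{-4u^2},1/4]$.*

*Proof.* Put
$$
\delta=\frac{\eta^2\kappa_0}k\le1,\qquad u^2=\frac{25}\delta\Big(\log(48d)+\frac{20k}{\eta^2}\log d\Big),\qquad\lambda=\frac{\eta u\sqrt{\kappa_0}}k .
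$$
Then $k\lambda^2=\delta u^2$ and $\eta\lambda\sqrt{\kappa_0}=\delta u$. The stated bounds on $u$ and $\lambda$ hold. Define
$$
x_1^2=(1+\delta/4)(1+\delta)u^2,\qquad x_2^2=\frac{(1+\delta)^2u^2}{1+\delta/4},\qquad t=8d\,\bar T(x_2).
$$
Since $x_2^2\le4u^2$, Lemma B.1(a) gives $t\ge e^{-4u^2}$.

Suppose that the formula is unsatisfiable and $D^+\ge D^*$. By Lemma C.1, $W_0+\sqrt{\kappa_0}\,W_j''/h>(1+\delta)u$ for some $j$. We have $\kappa_0/h^2\le\delta/4$ for large $h$, so this event has probability at most $d\,\bar T(x_2)=t/8$.

Suppose instead that $I$ is an independent set of size $k$. Let $\theta$ have coordinate $u$ at $W_0$, coordinate $\lambda$ at $W_i$ for $i\in I$, and zeros elsewhere. Then $|\theta|^2=(1+\delta)u^2$. Since $5\eta\le1/r$, we have $D\ge D^*$ at $\theta$, and hence on all of $\theta+\mathcal C$. Lemma B.2, with $\alpha=\delta/4$ and $\Delta\le2\kappa_0\log d$, gives
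$$
\mathbb P(D\ge D^*)\ge\tfrac13\,d^{-20k/\eta^2}\,\bar T(x_1). \tag{8}
$$
Now $x_2^2-x_1^2\ge\frac25\delta u^2$ and $x_2^2\le4\nu$. By Lemma B.1(c),
$$
\log\frac{\bar T(x_1)}{\bar T(x_2)}\ge\int_{x_1}^{x_2}\frac{\nu x}{\nu+x^2}\,dx\ge\frac{x_2^2-x_1^2}{10}\ge\frac{\delta u^2}{25}.
$$
The right-hand side of (8) is therefore at least $16d\,\bar T(x_2)=2t$. This inequality does not depend on satisfiability, so it also shows that $t\le1/4$. ∎

### C.3. Smoothing the margins

Let $\chi_j$ be a nondecreasing $C^1$ function of $Z_j$ that equals $1$ when exposure $j$ defaults and $0$ when it does not nearly default. We interpolate by a cubic. Put
$$
\Omega=\sum_j\ell_j,\qquad y_0=\log\frac{16d}t,\qquad\gamma=\frac1{20\Omega y_0},\qquad X_j=\ell_j\,e^{\gamma Y_j}(1+\chi_j).
$$
Then $\gamma\le(\log Q_j)'\le\gamma+d\chi_j/dy$. By Lemma B.1(c),
$$
\frac{d\chi_j}{dy}\le\frac{6\big(\varsigma+u/\sqrt{\kappa_0}+(\sqrt r+1)\lambda\big)}{\eta\lambda}.
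$$
Together with Appendix B.1, this verifies Assumption 1 with $\sigma_j=0$. The resulting $\Lambda$ is bounded by a fixed polynomial in $h^r$, $u$, $1/\kappa_0$ and $\log(1/t)$.

Outside the event $\{\|Y\|>y_0\}$, which has probability at most $t/8$,
$$
\Omega+D-\tfrac15\le S\le\Omega+D^++\tfrac15 .
$$
Let $v$ satisfy $t/2\le\mathbb P(S\ge v)\le3t/2$. By (7), $v\ge\Omega+D^*-\frac15$ if the formula is satisfiable, and $v\le\Omega+D^*-\frac45$ otherwise. In both cases $v\le3\Omega$.

Given $S=v$, each $X_j$ lies in $[0,v]$, and the conditional means sum to $v$. Take $p=1-t$ and $\varepsilon=1/(20d\Omega)$. The coordinates of any $\varepsilon$-allocation then sum to within $3/20$ of $v$. Comparing this sum with $\Omega+D^*-\frac12$ decides satisfiability.

### C.4. Proof of Theorem 5.3(ii) and (iii)

(ii) Take $r=3$ and $\eta=1/36$, so that $a$ and $c_1$ are absolute constants. For large $n$ we have $k\log h\le n$. Let $\kappa$, $\Delta=3\kappa\log h$ and $m$ refer to the prescribed class, for which $\Gamma\ge c_0n$.

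If $\kappa\ge2c_1k$, use Lemma C.2. Then $2\kappa_0\le\kappa$, and $\log(1/t)\le(a+4)n\le L$ once $c_0\ge a+4$.

If $\kappa<2c_1k$, put $\kappa_0=\kappa/(2c_1)$. Then $\Delta\le6c_1n$, so $\sqrt{\Delta m}\ge c_0n/2$ once $c_0\ge12c_1$. With $u$ as in Lemma C.3 and $c_0$ sufficiently large,
$$
m\ge\frac{c_0^2n^2}{12\kappa\log h}\ge\frac{c_0^2k^2\log h}{24c_1\kappa_0}\ge4u^2 .
$$
Thus Lemma C.3 applies, $\log(1/t)\le L$, and $1/\kappa_0\le u^2\le L$.

In both cases, Section C.3 gives a problem in the prescribed class with the claimed polynomial bounds.

For the consequences, we choose the class so that $c_0n\le\Gamma\le2c_0n$.

- For a single value of $\nu$, take $L=\Delta=c_0n$.
- For Gaussian copulas with fixed $\rho$, take $k$ so large that $\Delta\le c_0n$, and take $L=(c_0n)^2/\Delta$. All correlations in the construction are at least $2\rho-1$.

An algorithm of cost $\mathrm{poly}\cdot e^{c_*\Gamma}$ would then decide 3-SAT in time $2^{O(n/k)}e^{2c_*c_0n}$, where the implied constant does not depend on $k$. For small $c_*$ and large $k$, this contradicts ETH.

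(iii) Given $r\ge3$, choose $\eta$ so small that $a(1-\delta)\le1-\delta/2$, and use Lemma C.2 with Section C.3. The assumed algorithm decides $r$-SAT in time
$$
h^{O(r)}\,h^{ak(1-\delta)}=O\big(2^{(1-\delta/2+O(r/k))n}\big),
$$
where the constant in $O(r/k)$ does not depend on $k$. For large $k$, this is $O(2^{(1-\delta/4)n})$. ∎
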